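# Proportion of Nonzero Normal Means from the Data Tail: A Sharp Power Threshold and Minimax Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin (2008) estimated the proportion of nonzero means among $n$ independent $N(\mu_j,1)$ observations through the empirical characteristic function, and argued that the data tail is unsuited to this task. We study what the tail can deliver when all estimators are allowed.

Suppose that at least $k_n=n^{1-\beta+o(1)}$ means are nonzero, where $0\le\beta<1$, and that each has magnitude at least $\delta_n$, where $k_n(1+\delta_n)=o(n)$. Only the observations significant at a preassigned level $n^{-q+o(1)}$ are kept, with $q\ge\beta$. This includes the Bonferroni level.

When $\delta_n\sqrt{\log n}\to\infty$, there is a sharp threshold in the power of the test at $\delta_n$. If the power exceeds $k_n^{-2/\pi^2}$ by a polynomial factor, the proportion can be estimated with uniformly vanishing relative error. If it falls short by a polynomial factor, the minimax relative error tends to 1, the error of the estimate zero.

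For $\beta\le q<2(1-\beta)/\pi^2$ and $\delta_n=o(\sqrt{\log n})$, the minimax relative error is $(1+o(1))\operatorname{sech}\{(1+o(1))\delta_nT_n\}$, with $T_n^2=(1-\beta-\pi^2q/2)\log n$. For $\beta<1/2$ we also find the corresponding $T_n$ for the data in a fixed interval, and for a growing number $o(\log n)$ of tail counts.

**Keywords:** Censoring, Minimax lower bound, Obstacle problem, Oracle, Uniform consistency.

## 1 Introduction

Let
$$X_j=\mu_j+Z_j,\qquad j=1,\dots,n,$$
where the $Z_j$ are independent standard normal variables. Write $k(\mu)$ for the number of nonzero means and $\epsilon_n(\mu)=k(\mu)/n$ for their proportion.

Jin (2008) constructed estimators of $\epsilon_n(\mu)$ that are uniformly consistent even for signals as faint as $\log\log n/\sqrt{2\log n}$. His starting point, in Section 1.2 of that paper, is that rescaling the signals changes the tail of the data but not the proportion. He concludes that methods based on the tail or on extreme values succeed only in special cases, and turns to the frequency domain.

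He supports this view by showing that existing tail methods are generally inconsistent. That leaves open whether the information is absent from the tail or merely unused. We ask three questions.

1. Can the signals be counted from the significant observations alone?
2. Can they be counted from the observations in one fixed interval?
3. How many tail counts $\#\{j:X_j>t\}$ are needed?

### 1.1 Estimating the proportion from partial data: motivations

**Genome-wide association studies.** The number of loci associated with a trait is often projected from those that pass a stringent significance level (Park et al., 2010). Since the power is low, most signals are missing from the list. One would like to know how low the power may be before no projection can work.

**Published test statistics.** Jager and Leek (2014) and Bartoš and Schimmack (2022) fit mixtures to significant results only. In that setting $n$ is also unknown. Our estimators use $n$, but our lower bounds apply a fortiori.

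Fix $0<r\le\infty$ and define
$$\Theta_n=\Big\{\mu:\ \frac1n\sum_j|\mu_j|\le r,\quad \min_{j:\mu_j\ne0}|\mu_j|\ge\delta_n,\quad \epsilon_n(\mu)\ge\epsilon_n^*\Big\}.$$
Throughout the paper we assume that
$$\delta_n>0,\qquad \epsilon_n^*=n^{-\beta+o(1)}\ \text{ with }0\le\beta<1,\qquad (1+\delta_n)\epsilon_n^*\to0. \tag{1.1}$$
The nonzero means may have different sizes and signs.

A *summary* is a nonrandom map $S$, which may depend on $n$, applied to each observation. Its minimax relative error is
$$R_n=\inf_{\hat\epsilon}\ \sup_{\mu\in\Theta_n}E\left|\frac{\hat\epsilon}{\epsilon_n(\mu)}-1\right|,$$
where $\hat\epsilon$ ranges over all measurable functions of $S(X_1),\dots,S(X_n)$. The estimate zero shows that $R_n\le1$.

### 1.2 Ideas and a preliminary oracle bound

Jin's oracles have the form $n^{-1}\sum_j\{1-\psi(\mu_j)\}$, where $\psi$ is an average of cosines with frequencies at most $T$. Their relative error on $\Theta_n$ is at most $\sup_{|u|\ge\delta_n}|\psi(u)|$. The best choice of $\psi$ is classical (van der Maas, 1954).

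**Lemma 1.1** *Let $\delta,T>0$.*

*(a) The function $\psi_{\delta,T}(u)=\cos(T\sqrt{u^2-\delta^2})/\cosh(\delta T)$ is the characteristic function of a distribution on $[-T,T]$. It is bounded by $\operatorname{sech}(\delta T)$ in absolute value on $|u|\ge\delta$.*

*(b) If $f$ is entire of exponential type at most $T$ and real on $\mathbb R$, then $|f(0)|\le\cosh(\delta T)\sup_{|u|\ge\delta}|f(u)|$.*

The task is therefore to find which frequencies survive in a summary. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\nu$ be the difference of two distributions of means. The function $h=\nu*\phi$ is entire, and
$$e^{-y^2/2}\,h(x+iy)=\int\phi(u-x)\,e^{iy(u-x)}\,d\nu(u). \tag{1.2}$$
So the value of $h$ at $x+iy$ measures the content of $\nu$ at location $x$ and frequency $y$.

If both distributions fit the data tail, then $h$ is small on two real half-lines. Analyticity forces (1.2) to be small on a planar region around them, which we compute exactly. Each half-line is surrounded by a finger-shaped region, which reaches past its endpoint by $2/\pi$ times the limiting half-width of the finger.

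If the two fingers merge, their height above the origin is the usable frequency $T$. If they do not, signals lying between them cannot be counted.

### 1.3 Content of this paper

Section 2 gives the estimators and the results for the tail, and discusses related work. Section 3 treats intervals and tail counts. Section 4 specializes to Jin's parameter class, and Section 5 records what remains open. Section 6 contains the proofs.

## 2 Main results

The *tail summary* reports $X_j$ if $|X_j|\ge\tau_n$, and a blank otherwise. We assume that $\tau_n^2/(2\log n)\to q\in[0,\infty)$. The significance level is then $\alpha_n=2\Phi(-\tau_n)=n^{-q+o(1)}$.

Our bounds match when $q\ge\beta$. This condition says that, up to a factor $n^{o(1)}$, the expected number of false positives is at most the number of signals. Put
$$q^*=\frac{2(1-\beta)}{\pi^2}.$$

### 2.1 The estimators

We fit a mean vector to the retained data and evaluate an oracle at the fit.

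Let $\mathcal J$ consist of the intervals $(-\infty,-x]$ and $[x,\infty)$ with $x\ge\tau_n$, and let $N(J)=\#\{j:X_j\in J\}$. Call $\mu'\in\mathbb Q^n$ *compatible* if
$$\sup_{J\in\mathcal J}\big|N(J)-E_{\mu'}N(J)\big|\le(\log n)\sqrt{k(\mu')+n\alpha_n}.$$
Let $\hat\mu$ be a compatible vector with the fewest nonzero entries. Ties are broken by a fixed enumeration, and $\hat\mu=0$ if no vector is compatible. Set
$$\hat\epsilon=\frac1n\sum_{j=1}^n\{1-\psi(\hat\mu_j)\}. \tag{2.1}$$
For faint signals we take, with a suitable $T$,
$$\psi(u)=e^{-u^2/2}\,\psi_{\delta_n,T}(u). \tag{2.2}$$
For stronger signals we take, with a suitable $x_1$,
$$\psi(u)=P(|u+Z_1|\le x_1)\big/P(|Z_1|\le x_1). \tag{2.3}$$
All upper bounds below are attained by estimators of this form.

### 2.2 Faint signals

**Definition 1.** A summary has *bandwidth* $T_n$, where $T_n\to\infty$, if the following holds. For every $\delta_n=o(T_n)$ satisfying (1.1), every $\eta\in(0,1)$ and all large $n$,
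$$(1-\eta)\operatorname{sech}\{(1+\eta)\delta_nT_n\}\ \le\ R_n\ \le\ (1+\eta)\operatorname{sech}\{(1-\eta)\delta_nT_n\}.$$

In that case $R_n\to\operatorname{sech}c$ when $\delta_nT_n\to c$. Uniformly consistent estimation is possible if and only if $\delta_nT_n\to\infty$.

**Theorem 2.1** *Assume (1.1) and $\beta\le q<q^*$. The tail summary has bandwidth*
$$T_n=\sqrt{\Big(1-\beta-\frac{\pi^2q}{2}\Big)\log n}\,.$$

So signals whose size tends to zero can be counted from p-values that are all polynomially small.

The theorem also gives the cost of discarding the rest. When $\beta=0$, the complete sample has bandwidth $\sqrt{\log n}$. For $q<2/\pi^2$, the p-values below $\alpha_n$ have the same bandwidth as a complete sample of size $n\alpha_n^{\pi^2/2}$.

### 2.3 Stronger signals and the power threshold

As $q$ passes $q^*$, the required signal strength jumps from the order $1/\sqrt{\log n}$ to the order $\sqrt{\log n}$.

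**Theorem 2.2** *Assume (1.1), $q\ge\beta$ and $q\ge q^*$, and suppose that $\delta_n^2/(2\log n)\to s\in[0,\infty)$. Put*
$$s^*=\Big(\sqrt q-\frac{\sqrt{2(1-\beta)}}{\pi}\Big)^2.$$
*For the tail summary, $R_n\to0$ if $s>s^*$, and $R_n\to1$ if $s<s^*$.*

At the Bonferroni level $q=1$ this covers every $\beta\in[0,1)$, and the boundary is
$$s^*=\Big(1-\frac{\sqrt2}{\pi}\sqrt{1-\beta}\Big)^2.$$
For comparison, the Bonferroni test detects the presence of signals above $(1-\sqrt{1-\beta})^2$ (Donoho and Jin, 2004).

The two theorems combine into one rule. Let $k_n=n\epsilon_n^*$, and let $\Pi_n=P(|\delta_n+Z_1|\ge\tau_n)$ be the power against the weakest permitted signal.

**Corollary 2.1** *Assume (1.1), $q\ge\beta$ and $\delta_n\sqrt{\log n}\to\infty$. For the tail summary and any fixed $c>0$,*
$$R_n\to0\ \text{ if }\ \Pi_n\ge k_n^{-2/\pi^2+c},\qquad\quad R_n\to1\ \text{ if }\ \Pi_n\le k_n^{-2/\pi^2-c}.$$

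Since $1-2/\pi^2\approx0.797$, counting $k$ signals requires a test that would discover about $k^{0.797}$ of them if all had the weakest permitted size.

For $q<\beta$ we have bounds that need not meet.

**Theorem 2.3** *Replace the condition $q\ge\beta$ by $q<\beta$. The lower bounds of Theorems 2.1 and 2.2 remain true. If $1-2\beta+q>0$, their upper bounds hold with $1-2\beta+q$ in place of $1-\beta$ in $q^*$, $T_n$ and $s^*$.*

### 2.4 Related work on estimating the proportion

For the complete sample, Cai and Jin (2010) obtained minimax rates under smoothness assumptions. Carpentier and Verzelen (2019) obtained minimax separation rates for the number of nonzero means, up to constants, and the scale $1/\sqrt{\log n}$ already appears there. For $\beta>1/2$ and equal signals, Meinshausen and Rice (2006) and Cai et al. (2007) studied consistency, and the latter found the exact region.

For significant observations only, the closest work is Chen et al. (2025). They prove that the distribution of $|\mu_j|$ is identified, and construct confidence intervals for its functionals. We know of no earlier minimax threshold for counting signals from the tail.

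Several of our tools are borrowed.

* Optimizing over all fits inside a confidence band is the method of Brennan et al. (2020), among others.
* The duality between linear estimators and pairs of priors goes back to Donoho and Liu (1991); see also Polyanskiy and Wu (2019).
* Chebyshev-type functions were used to count unseen objects by Wu and Yang (2019).
* Weighted potential theory was used to extrapolate entire functions by Batenkov et al. (2019).
* The pairing of an obstacle problem with Hörmander's estimate is familiar from the theory of Bergman kernels (Ameur et al., 2010). We solve our obstacle problem by the hodograph method of seepage theory (Polubarinova-Kochina, 1962).

## 3 Fixed intervals and tail counts

The *window summary* reports $X_j$ if it lies in a fixed compact interval $I$ of positive length, and a blank otherwise.

**Theorem 3.1** *Assume (1.1) and $\beta<1/2$. For every such $I$, the window summary has bandwidth*
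$$T_n=\sqrt{\frac{2(1-2\beta)\log n}{\log\log n}}\,.$$

Neither the length nor the position of the window affects the leading term.

The *histogram summary* reports the position of $X_j$ relative to $K$ nonrandom cut points. Every estimator based on $K$ preassigned tail counts is a function of such a summary. Here $R_n$ includes an infimum over the cut points.

**Theorem 3.2** *Assume (1.1), $\beta<1/2$, $K\to\infty$ and $K=o(\log n)$. The histogram summary has bandwidth $T_n=\sqrt{2K}$.*

## 4 Comparison to Jin's estimator

The class $\Theta_n(\gamma,r)$ in Theorem 2.4 of Jin (2008) is our $\Theta_n$ with $\epsilon_n^*=n^{\gamma-1/2}$ and $\delta_n=\log\log n/\sqrt{2\log n}$.

**Corollary 4.1** *Let $0<\gamma<1/2$. The following hold on $\Theta_n(\gamma,r)$.*

*(a) For the tail summary,*
$$R_n\to0\ \text{ if }\ q<\min\Big\{\frac{1+2\gamma}{\pi^2},\frac{4\gamma}{\pi^2-2}\Big\},\qquad R_n\to1\ \text{ if }\ q>\frac{1+2\gamma}{\pi^2}.$$
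*The two thresholds coincide when $\gamma\ge(\pi^2-2)/(2\pi^2+4)\approx0.33$. If $\frac12-\gamma\le q<(1+2\gamma)/\pi^2$, then*
$$R_n=(\log n)^{-\frac12\sqrt{1+2\gamma-\pi^2q}\,+o(1)}.$$

*(b) For any fixed window, $R_n=\exp\{-(1+o(1))\sqrt{2\gamma\log\log n}\}$.*

*(c) For $K$ as in Theorem 3.2, $R_n\to0$ if and only if $K(\log\log n)^2/\log n\to\infty$.*

Thus uniform consistency on the whole of Jin's class needs very little of the sample. The observations in $[1.96,1.97]$ suffice, and so do the p-values below a small negative power of $n$.

The rates in (a) and (b) are faster than $(\log\log n)^{-2}$, which is the order of the worst relative bias of Jin's estimator with the triangle density. This gain comes from the oracle in Lemma 1.1.

## 5 Discussion

The results support Jin's view of the tail in part. Counting his faint signals requires an unbounded number of tail counts, and it is impossible from the extreme values. Between the bulk and the extremes, however, the tail holds enough information, and for $q\ge\beta$ we have located where this ends.

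We have not determined the exact boundary for $q<\beta$, the behaviour on the boundary itself, or the effect of data-dependent thresholds. The estimators are tuned to $\beta$ and $\delta_n$, and we have not studied their computation. The results are asymptotic, and for faint signals the convergence is very slow.

## 6 Proofs

We write $z=x+iy$ and $\delta=\delta_n$. The unit point mass at $u$ is $\langle u\rangle$, and $\|\nu\|$ is the total variation norm. The positive constants $c,C$ may change from line to line and may depend on fixed parameters. Asymptotic statements are for large $n$.

### 6.1 Proof of Lemma 1.1

We have
$$\cos\big(T\sqrt{u^2-\delta^2}\big)=\cos Tu+\sum_{l\ge1}\frac{T\delta^{2l}}{2^{2l-1}(l-1)!\,l!}\int_0^T(T^2-t^2)^{l-1}\cos(ut)\,dt.$$
Indeed, by the beta integral, the coefficient of $\delta^{2l}(-u^2)^j$ on each side is $\binom{j+l}{l}T^{2j+2l}/(2j+2l)!$. All weights on the right are positive, and $\psi_{\delta,T}(0)=1$. This proves (a).

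For (b), we use the Duffin–Schaeffer inequality (Boas, 1954, Section 6.2). It states that an entire function $g$ of exponential type at most $T$, real and bounded on $\mathbb R$, satisfies $|g(x+iy)|\le\cosh(Ty)\sup_{\mathbb R}|g|$. Apply it at $i\delta$ to
$$g(z)=\tfrac12\big\{f(\sqrt{z^2+\delta^2})+f(-\sqrt{z^2+\delta^2})\big\}.\qquad\Box$$

### 6.2 The obstacle problem for the tail

**Lemma 6.1** *Let $A>0$, $\tau\ge0$ and $W=\{x\in\mathbb R:|x|\ge\tau\}$. There are a subharmonic function $V=V_{A,\tau}$ on $\mathbb C$ and an even continuous function $\Gamma:\mathbb R\to[0,A]$ with the following properties, where $\Omega=\{|y|<\Gamma(x)\}$.*

*(a) $V=y^2/2$ off $\Omega$, $V<y^2/2$ on $\Omega$, and $V=-A^2/2$ on $W$.*

*(b) $V$ is harmonic on $\Omega\setminus W$. It is bounded and uniformly continuous on each horizontal strip.*

*(c) If $\tau<2A/\pi$, then $\Gamma(0)=\sqrt{A^2-\pi^2\tau^2/4}$.*

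*(d) If $\tau\ge2A/\pi$, then $\Gamma(x)>0$ exactly when $|x|>\tau-2A/\pi$.*

*(e) $V_{A,\tau}(z)=A^2V_{1,\tau/A}(z/A)$.*

*Proof.* We take $A=1$ and define the general case by (e). For $\tau=0$, take $\Gamma\equiv1$ and $V=|y|-1/2$ on $\Omega$.

*The region.* Suppose that $0<b=\pi\tau/2\le1$, and put $T=\sqrt{1-b^2}$. On the half-strip $\Sigma=\{\zeta=\lambda+i\theta:\lambda>0,\ 0<\theta<\pi/2\}$, define
$$p(\zeta)=\Big(1+\frac{b^2}{\sinh^2\zeta}\Big)^{1/2},\qquad z(\zeta)=\frac2\pi\,\zeta\,p(\zeta).$$
Since $\sinh\zeta$ lies in the open first quadrant, we can take $p$ in the open fourth quadrant. The map $z(\zeta)$ is continuous on $\overline\Sigma$, with $z(0)=\tau$. Its boundary values are as follows.

* On $\zeta=\lambda$, we have $p>0$, and $\zeta^2p^2=(1-b^2)\lambda^2+b^2\lambda^2\coth^2\lambda$ increases. So $z$ runs from $\tau$ to $\infty$.
* On $\zeta=i\theta$, the function $\zeta^2p^2=b^2\theta^2\cot^2\theta-(1-b^2)\theta^2$ decreases. While $\sin\theta\le b$, $p$ is imaginary and $z$ runs from $\tau$ to $0$. After that, $p\ge0$ and $z=2i\theta p/\pi$ runs from $0$ to $iT$.
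* On $\zeta=\lambda+i\pi/2$, we have $p=(1-b^2/\cosh^2\lambda)^{1/2}$ and $z=2\lambda p/\pi+ip$. This is the graph of a function $\Gamma$ on $[0,\infty)$ that increases from $T$ to $1$.

Also $p=1+O(e^{-2\lambda})$ as $\lambda\to\infty$. By the argument principle on long rectangles, $z(\zeta)$ maps $\Sigma$ conformally onto $D=\{x>0,\ 0<y<\Gamma(x)\}$. It is a homeomorphism between the closures.

*The function.* On $\overline D$ put
$$V=\frac1\pi\operatorname{Im}\big\{\zeta(1+p^2)-b^2\coth\zeta\big\}-\frac12 .$$
The poles at $\zeta=0$ cancel, so $V$ is continuous. The derivative in $\zeta$ of the expression in braces is $\pi p\,z'(\zeta)$. Hence
$$V_x=\operatorname{Im}p,\qquad V_y=\operatorname{Re}p .$$
On $[\tau,\infty)$ we have $V=-1/2$. On the graph of $\Gamma$ we have $V=p^2/2=y^2/2$ and $\nabla V=(0,y)$. Extend $V$ by $y^2/2$ above the graph, and then evenly in $x$ and $y$.

The normal derivative vanishes on the segments $(0,\tau)$ and $(0,iT)$, so $V$ is harmonic across them. It is $C^1$ across the graph, so $\Delta V\ge0$ there. On $(\tau,\infty)$ we have $V_y(x,0+)=p>0$, which again gives $\Delta V\ge0$. The finitely many remaining points are removable by continuity. Thus $V$ is subharmonic. Since $|\nabla V|=|p|$ is bounded in $D$ for large $x$, (b) follows.

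On $(0,iT)$ we have $V_y=p>y$, and $V(iT)=T^2/2$. So $V(iy)<y^2/2$ for $0\le y<T$. Finally, $V_x<0$ in $D$ and on $(0,\tau)$. Moving right from the segment $[0,iT]$ or from the graph therefore gives $V<y^2/2$ on $\Omega$.

*Large $\tau$.* If $d=\tau-2/\pi>0$, take $V(z)=V_{1,2/\pi}\big((|x|-d)_++iy\big)$. Near every point other than $\pm d$, this is either $y^2/2$ or a translate of $V_{1,2/\pi}$. The points $\pm d$ are removable, and the claims follow. $\Box$

### 6.3 Proof of the upper bounds in Theorems 2.1–2.3

Put $a^2=1-2\beta+\min(\beta,q)$, which equals $1-\beta$ when $q\ge\beta$. Fix $\mu\in\Theta_n$, and write $k=k(\mu)$ and $v=k+n\alpha_n$. Then $v\ge n^c$.

Each $N(J)$ is a sum of independent indicators with total mean at most $v$. The family $\mathcal J$ can be bracketed by $O(n)$ sets whose consecutive expected counts differ by at most 1. By Bernstein's inequality, outside an event of probability $e^{-c\log^2n}$,
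$$\sup_{J\in\mathcal J}|N(J)-E_\mu N(J)|\le\tfrac12\sqrt v\,\log n.$$
When this holds, some rational vector with the same support as $\mu$ is compatible, so $k(\hat\mu)\le k$. The measure
$$\nu=\frac1{2k}\sum_j\big(\langle\hat\mu_j\rangle-\langle\mu_j\rangle\big)$$
then has $\nu(\mathbb R)=0$ and $\|\nu\|\le1$. Moreover,
$$\sup_{J\in\mathcal J}\Big|\int_J\nu*\phi\Big|\le\frac{\sqrt v\,\log n}{k}\le n^{-a^2/2+o(1)}. \tag{6.1}$$
Since $\psi(0)=1$, the estimator (2.1) satisfies
$$\Big|\frac{\hat\epsilon}{\epsilon_n(\mu)}-1\Big|\le\sup_{|u|\ge\delta}|\psi(u)|+2\Big|\int\psi\,d\nu\Big|. \tag{6.2}$$
Both choices of $\psi$ are bounded by 1, so the loss is always at most $2n$. The exceptional event thus adds $O(1/n)$ to the risk.

Let $H(z)=\int\Phi(z-u)\,d\nu(u)$. This function is entire, with $H'=\nu*\phi$ and $|H(z)|\le2e^{y^2/2}$.

We record one consequence of Cauchy's estimate on unit discs, together with (1.2) and Lemma 1.1(a). Suppose that, for some constant $H_0$, we have $|H(z)-H_0|\le\varepsilon e^{y^2/2}$ within distance 1 of the segment $[-iT,iT]$. Then, for $\psi$ in (2.2),
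$$\Big|\int\psi\,d\nu\Big|\le\sup_{|t|\le T}\Big|\int e^{itu-u^2/2}\,d\nu(u)\Big|\le C\varepsilon e^{T}. \tag{6.3}$$

Now fix $0<a_1<a$ and $q_1>q$. Apply Lemma 6.1 with $A=a_1\sqrt{\log n}$ and $\tau=\sqrt{2q_1\log n}$. By (6.1) and $\nu(\mathbb R)=0$, we have $|H|\le e^{-A^2/2}$ on $W$.

On $\Omega\setminus W$, the function $\log(|H|/2)-V$ is subharmonic and bounded above. It is at most 0 on the boundary. This set lies in a strip, so the Phragmén–Lindelöf principle gives
$$|H|\le2e^{V}. \tag{6.4}$$

*Faint signals.* Use (2.2) with $T=(1-\eta)T_n$. Choose $a_1,q_1$ so close to $a,q$ that $T<\Gamma(0)$. By Lemma 6.1(a), (e) and compactness, $V\le y^2/2-c\log n$ within distance 1 of $[-iT,iT]$. So (6.2)–(6.4) give
$$R_n\le\operatorname{sech}(\delta T)+n^{-c}.$$
The last term is negligible because $\delta T=o(\log n)$.

*Stronger signals.* Use (2.3) with $x_1=\sqrt{2s_1\log n}$, where $s^*<s_1<s$. Choose $a_1,q_1$ so that $x_1>\tau-2A/\pi$. Lemma 6.1 gives $V(\pm x_1)\le-c\log n$. Hence
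$$\int\psi\,d\nu=\frac{H(x_1)-H(-x_1)}{P(|Z_1|\le x_1)}=O(n^{-c}).$$
Also $\sup_{|u|\ge\delta}|\psi(u)|\to0$, so $R_n\to0$. $\Box$

### 6.4 Proof of the upper bounds in Theorems 3.1 and 3.2

Let $K\to\infty$ with $K=o(\log n)$, and put $\varrho=\sqrt{2K}$. Take equally spaced cut points $t_1<\dots<t_K$ spanning an interval $I\subset[-\ell,\ell]$. Suppose that
$$\ell=o(\varrho),\qquad K\log(4e\varrho/|I|)\le(\tfrac12-\beta-c)\log n. \tag{6.5}$$
Use the estimator (2.1)–(2.2) with $\mathcal J=\{(t_1,t_i]\}$, $\alpha_n=1$ and $T=(1-\eta)\varrho$. Then (6.1)–(6.3) hold with $a^2=1-2\beta$.

The entire function $F(z)=\{H(z)-H(t_1)\}e^{z^2/4}$ satisfies
$$|F(z)|e^{-|z|^2/4}=|H(z)-H(t_1)|e^{-y^2/2}\le3 .$$
Let $L$ be its Lagrange interpolant at the cut points, and let $d=|I|/(K-1)$. For $|z|\le\varrho$, (6.1) and (6.5) give
$$|L(z)|\le\max_i|F(t_i)|\sum_{i=1}^K\frac{(2\varrho/d)^{K-1}}{(i-1)!\,(K-i)!}\le n^{-1/2+\beta+o(1)}\Big(\frac{4e\varrho}{|I|}\Big)^{K}\le n^{-c}.$$

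For $|z|\le(1-\eta/2)\varrho$, Hermite's remainder formula on the circle of radius $\varrho$ gives
$$|F(z)-L(z)|e^{-|z|^2/4}\le\frac6\eta\,e^{K/2-|z|^2/4}\Big(\frac{|z|+\ell}{\varrho-\ell}\Big)^K\le e^{-cK}.$$
The last step uses $te^{(1-t^2)/2}<1$ for $t=|z|/\varrho<1$.

By (6.2) and (6.3), $R_n\le\operatorname{sech}(\delta T)+e^{-cK}$. The last term is negligible when $\delta=o(\varrho)$.

It remains to arrange (6.5). For Theorem 3.1, let $I$ be the window and take $K=\lfloor(1-\eta)(1-2\beta)\log n/\log\log n\rfloor$. For Theorem 3.2, center $I$ at 0 and give it length $\varrho K/\log n$. As $\eta$ is arbitrary, both upper bounds follow. $\Box$

### 6.5 Three lemmas for the lower bounds

First consider a summary that retains the observations in a set $W$. A *test function* is $\kappa=\kappa_0+\kappa_1$, where $\kappa_0$ is a real constant and $\kappa_1$ is real, bounded, measurable and compactly supported in $W$. Put $\|\kappa\|=\int|\kappa_1(x)|(1+|x|)^{-3}dx$. A *barrier of level* $\xi\in(0,1)$ is a subharmonic function $V\le y^2/2$ on $\mathbb C$ such that $V\le\log\xi$ within distance 1 of $W$.

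For a histogram, a test function is a real step function with jumps only at the cut points $t_i$. A barrier is a subharmonic $V\le y^2/2$ with $V(z)\le\log|z-t_i|+O(1)$ near each $t_i$. In this case we set $\xi=\|\kappa\|=0$.

In both cases write $\psi=\kappa*\phi$ and $w(u)=\max\{1,|u|/(1+\delta)\}$, and put
$$M=\sup_{u}\frac{|\psi(u)|}{w(u)},\qquad M_\delta=\sup_{|u|\ge\delta}\frac{|\psi(u)|}{w(u)},\qquad B=M+\xi\|\kappa\|.$$

The first lemma says that $\psi$ has almost no content at the locations and frequencies where a barrier equals $y^2/2$.

**Lemma 6.2** *Suppose that a barrier equals $y^2/2$ on the open disc with center $z_0=x_0+iy_0$ and radius $\rho\ge5$. Let $g(u)=\phi(u-x_0)e^{-iy_0(u-x_0)}$. Then, with an absolute constant $C$,*
$$\Big|\int\psi'g\,du\Big|\le C(1+|z_0|)^3e^{-\rho^2/8}B.$$

*Proof.* We change $g$ slightly so that its convolution with $\phi$ is nearly invisible to the summary.

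We use Theorem 4.4.2 of Hörmander (1990) in one variable. It states that if $\varphi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial v=G$ has a solution with
$$\iint|v|^2e^{-\varphi}(1+|z-z_0|^2)^{-2}\,dx\,dy\le\iint|G|^2e^{-\varphi}\,dx\,dy .$$

The entire function $h_0=g*\phi$ satisfies $|h_0(z)|e^{-y^2/2}=(4\pi)^{-1/2}e^{-|z-z_0|^2/4}$. Let $\chi$ be a smooth cutoff, supported in the disc and equal to 1 on $|z-z_0|\le\rho-1$, with $|\nabla\chi|\le C$.

Let $U=|z-z_0|^2/4$ for $|z-z_0|\le4$, and $U=4+8\log(|z-z_0|/4)$ elsewhere. Then $\Delta U$ is the indicator of a disc on which $\Delta V=1$. So $\varphi=2(V-U)$ is subharmonic. Also $e^{2U}\asymp(1+|z-z_0|)^{16}$. Taking $G=h_0\bar\partial\chi$, we obtain $v$ such that $h=\chi h_0-v$ is entire and
$$\iint|v|^2e^{-2V}(1+|z-z_0|)^{12}\,dx\,dy\le Ce^{-\rho^2/4}. \tag{6.6}$$

Put $F=h_0-h=(1-\chi)h_0+v$. Since $V\le y^2/2$,
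$$\iint|F|^2e^{-y^2}(1+|z-z_0|)^{12}\,dx\,dy\le Ce^{-\rho^2/4}.$$
In particular, $F(z)e^{z^2/4}$ lies in the Fock space with weight $e^{-|z|^2/2}$. The reproducing kernel of this space is $(2\pi)^{-1}e^{\zeta\bar z/2}$ (Bargmann, 1961), so
$$F(\zeta)=\frac1{2\pi}\iint F(z)\,e^{-(\zeta-\bar z)^2/4}e^{-y^2}\,dx\,dy .$$
Therefore $F=f*\phi$, where $f(u)=\pi^{-1/2}\iint F(z)\phi(u-\bar z)e^{-y^2}dx\,dy$. Using $|\phi(u-\bar z)|=\phi(u-x)e^{y^2/2}$ and the Cauchy–Schwarz inequality, we get
$$\int(1+|u|)(|f|+|f'|)\,du\le C\iint|F|e^{-y^2/2}(1+|z|)^2\,dx\,dy\le C(1+|z_0|)^2e^{-\rho^2/8}. \tag{6.7}$$

Now $h=(g-f)*\phi$, so
$$\int\psi'g=-\int\psi f'-\int\kappa h'.$$
The first term has the required bound by (6.7). For the second, note that $h$ vanishes at $\pm\infty$, and that $h=-v$ wherever $V<0$.

For a histogram, $e^{-2V}$ is not integrable near $t_i$. So (6.6) forces $h(t_i)=0$, and $\int\kappa h'=0$.

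Otherwise $\int\kappa h'=\int\kappa_1h'$. For $x\in W$, Cauchy's estimate on the unit disc about $x$ and (6.6) give
$$|h'(x)|\le C\xi e^{-\rho^2/8}(1+|x-z_0|)^{-6}\le C\xi e^{-\rho^2/8}(1+|z_0|)^3(1+|x|)^{-3}.$$
This proves the lemma. $\Box$

**Lemma 6.3** *Fix $c_0,\eta>0$, let $T\to\infty$, and let $V$ be a barrier. In each of the following cases, for large $T$, all test functions satisfy*
$$|\psi(0)|\le\Lambda M_\delta+\xi\|\kappa\|. \tag{6.8}$$

*(i) $\delta=o(T)$, and $V=y^2/2$ on the disc with center $it$ and radius $c_0|t|$ whenever $|t|\ge T$. Here $\Lambda=(1+\eta)\cosh\{(1+\eta)\delta T\}$.*

*(ii) $\delta\le T$, and $V=y^2/2$ on the disc with center $x_0+it$ and radius $c_0(T+|t|)$ whenever $|x_0|\le\delta$ and $t\in\mathbb R$. Here $\Lambda=1+\eta$.*

*Proof.* (i) Let $\Psi(t)=\int\psi(u)\phi(u)e^{-itu}du$, so that $|\Psi|\le2M$. Integration by parts gives
$$\int\psi'(u)\phi(u)e^{-itu}du=i\{\Psi'(t)+t\Psi(t)\}.$$
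By Lemma 6.2, $|\Psi'+t\Psi|\le Be^{-ct^2}$ for $t\ge T$, and we may take $c<1/2$. Integrating $(e^{t^2/2}\Psi)'$ from $T$ yields
$$|\Psi(\pm t)|\le B\big\{2e^{-(t^2-T^2)/2}+te^{-ct^2}\big\},\qquad t\ge T.$$

Truncate the Fourier inversion integral at $T_1=(1+\eta)T$. This gives an entire function $\psi_0$ of exponential type at most $T_1$, real on $\mathbb R$, with
$$\sup_u|\psi(u)e^{-u^2/2}-\psi_0(u)|\le\varepsilon B,\qquad\varepsilon=e^{-cT^2}.$$
Since $w(u)e^{-u^2/2}\le1$, we have $|\psi_0|\le M_\delta+\varepsilon B$ on $|u|\ge\delta$.

Apply Lemma 1.1(b), with gap $2\delta$, around each point of $[-\delta,\delta]$. We get
$$M\le\Lambda_1(M_\delta+\varepsilon B),\qquad\Lambda_1=2e^{\delta^2/2}\cosh(2\delta T_1)=e^{o(T^2)}.$$
As $\Lambda_1\varepsilon\to0$, it follows that $B\le2\Lambda_1M_\delta+2\xi\|\kappa\|$. Lemma 1.1(b) at the origin gives $|\psi(0)|\le\cosh(\delta T_1)(M_\delta+2\varepsilon B)$. Substituting the bound on $B$ proves (6.8).

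(ii) With $z_0=x_0+it$, the integral in Lemma 6.2 is the Fourier transform of $u\mapsto\psi'(x_0+u)\phi(u)$ at $t$. Inversion at $u=0$ gives $|\psi'(x_0)|\le e^{-cT^2}B$ for $|x_0|\le\delta$. Hence $M\le M_\delta+Te^{-cT^2}B$. Since $|\psi(0)|\le M$, (6.8) follows. $\Box$

The last lemma turns (6.8) into a bound for all estimators.

**Lemma 6.4** *Assume (1.1), and suppose that (6.8) holds with $1\le\Lambda=n^{o(1)}$. Then $\liminf\Lambda R_n\ge1$ in each of the following cases.*

*(a) The summary is a histogram.*

*(b) $W$ is a fixed compact interval and $\xi\le n^{-(1-2\beta)/2-c}$.*

*(c) $W=\{|x|\ge\tau\}$ with $\tau=0$ or $\tau\ge1$, $(\delta-\tau)_+=o(\sqrt{\log n})$, and $\xi\le n^{-(1-\beta)/2-c}$.*

*Proof.* Let $\mathcal U=\{|u|\ge\delta\}$. Map $\kappa$ to
$$(\psi/w,\ \kappa_1)\in C_0(\mathcal U)\oplus L^1\big(W,(1+|x|)^{-3}dx\big),$$
omitting the second component for a histogram. By (6.8), the Hahn–Banach theorem and the Riesz representation theorems,
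$$\psi(0)=\int\psi\,d\sigma+\int_W\kappa_1\lambda\,dx .$$
Here $\sigma$ is a signed measure on $\mathcal U$ with $\int w\,d|\sigma|\le\Lambda$, and $|\lambda(x)|\le\xi(1+|x|)^{-3}$.

Taking $\kappa=1$ gives $\sigma(\mathcal U)=1$. In case (a), $\sigma*\phi$ and $\phi$ give the same mass to every cell. In the other cases,
$$|\sigma*\phi-\phi|\le\xi(1+|x|)^{-3}\quad\text{on }W. \tag{6.9}$$

*Two priors.* Fix $\eta\in(0,1)$. Let $Q$ be the probability distribution with density $(1+|u|-\delta)^{-3}$ on $\mathcal U$. Put
$$\Lambda'=(1+\eta)\Lambda,\qquad b=\frac{\Lambda'-\|\sigma\|}2\ge\frac{\eta\Lambda}{2},\qquad\theta=\frac{4\epsilon_n^*}{\Lambda'-1},\qquad\epsilon_\pm=\frac{\theta(\Lambda'\pm1)}2 .$$
With $\sigma=\sigma_+-\sigma_-$ the Jordan decomposition, define the probability measures
$$G_\pm=(1-\epsilon_\pm)\langle0\rangle+\theta(\sigma_\pm+bQ).$$
Then $G_+-G_-=\theta(\sigma-\langle0\rangle)$ and $\theta\Lambda\le C\epsilon_n^*$. Consequently
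$$2\epsilon_n^*=\epsilon_-<\epsilon_+\le C\epsilon_n^*,\qquad\int|u|\,dG_\pm\le C(1+\delta)\epsilon_n^*\to0.$$

*The priors cannot be distinguished.* Consider the $\chi^2$-divergence between the laws of one summarized observation under $G_+$ and $G_-$. In case (a) it is zero. Otherwise the blank, if it can occur, has probability bounded below, so it contributes at most $C\theta^2\xi^2$ by (6.9).

In case (b), $G_-*\phi\ge c$ on $W$, so the divergence is at most $C\theta^2\xi^2=o(1/n)$.

In case (c), for $x\in W$,
$$G_-*\phi(x)\ge\theta b\,(2+|x|)^{-3}\,\phi\big((\delta-|x|)_++1\big)\ge\theta\,n^{-o(1)}(1+|x|)^{-3}.$$
So the divergence is at most $n^{o(1)}\theta\xi^2=o(1/n)$.

*Conclusion.* Draw $\mu^\pm$ with independent entries from $G_\pm$. The two summarized samples have total variation distance $o(1)$, so they can be coupled to agree with probability tending to 1. By the inequalities of Markov and Chebyshev, with probability tending to 1 we also have
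$$\mu^\pm\in\Theta_n,\qquad|\epsilon_n(\mu^\pm)/\epsilon_\pm-1|\le n^{-(1-\beta)/4}.$$
On these events, the two absolute errors of any estimator sum to at least $\epsilon_n(\mu^+)-\epsilon_n(\mu^-)$. Taking expectations gives
$$R_n\ge(1-o(1))\Big\{\frac{\epsilon_+-\epsilon_-}{\epsilon_++\epsilon_-}-n^{-(1-\beta)/4}\Big\}=\frac{1-o(1)}{(1+\eta)\Lambda}.$$
Since $\eta$ is arbitrary, the lemma follows. $\Box$

### 6.6 Proof of the lower bounds

It remains to supply the barriers. In each case $\eta>0$ is arbitrary.

*Theorems 2.1–2.3.* Fix $a_1>\sqrt{1-\beta}$. Fix $0<q_1<q$, or $q_1=0$ if $q=0$. Put $A=a_1\sqrt{\log n}$ and $\tau=\sqrt{2q_1\log n}$. Lowering the threshold from $\tau_n$ to $\tau$ can only decrease $R_n$, so we work with $W=\{|x|\ge\tau\}$. By Lemma 6.1(a), (b) and (e), $V_{A,\tau}$ is a barrier of level $n^{-a_1^2/2+o(1)}$.

Suppose that $q<q^*$ and $\delta=o(T_n)$. Choose $a_1,q_1$ so that $\Gamma(0)<(1+\eta)T_n$. The set $\overline\Omega$ lies in $|y|\le A$ and meets the imaginary axis only in $|y|\le\Gamma(0)$. By scaling, Lemma 6.3(i) applies with $T=(1+\eta)T_n$ and a fixed $c_0$. Lemma 6.4(c) gives the lower bound in Definition 1.

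Suppose that $q\ge q^*$ and $s<s^*$. Choose $a_1,q_1$ so that $\tau-2A/\pi\ge\delta+c\sqrt{\log n}$. For $|x_0|\le\delta$, the distance from $x_0+it$ to $\Omega$ is at least $\max(c\sqrt{\log n},|t|-A)$. So Lemma 6.3(ii) applies with $T=\tau$, and Lemma 6.4(c) gives $R_n\to1$.

Neither argument uses $q\ge\beta$.

*Theorem 3.1.* For $m>0$, let $V_m=y^2/2$ on $|z|\ge\sqrt{2m}$, and let
$$V_m(z)=\frac{y^2}2-\frac{|z|^2}4+\frac m2+m\log\frac{|z|}{\sqrt{2m}}\qquad\text{on }|z|<\sqrt{2m}.$$
This function is subharmonic on each piece and $C^1$ across the circle. It is at most $y^2/2$, because $\log t\le(t^2-1)/2$.

Take $m=(1+\eta)(1-2\beta)\log n/\log\log n$. On any fixed bounded set,
$$V_m\le-\{\tfrac12+o(1)\}\,m\log m=-\{1+\eta+o(1)\}(\tfrac12-\beta)\log n .$$
Apply Lemma 6.3(i) with $T=(1+\eta)\sqrt{2m}$, and then Lemma 6.4(b).

*Theorem 3.2.* For arbitrary cut points, take
$$V(z)=\frac1K\sum_{i=1}^KV_K(z-t_i).$$
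This is a barrier, and it equals $y^2/2$ on $|y|\ge\sqrt{2K}$. Apply Lemma 6.3(i) with $T=(1+\eta)\sqrt{2K}$, and then Lemma 6.4(a). No constant in these bounds depends on the cut points. $\Box$

### 6.7 Proof of Corollaries 2.1 and 4.1

For Corollary 2.1, we may pass to a subsequence along which $\delta_n^2/(2\log n)\to s\in[0,\infty]$. Then
$$\Pi_n=n^{-(\sqrt q-\sqrt s)_+^2+o(1)},\qquad k_n^{-2/\pi^2}=n^{-q^*+o(1)}.$$

The first hypothesis gives $(\sqrt q-\sqrt s)_+^2<q^*$. So either $q<q^*$, or $q\ge q^*$ and $s>s^*$. Decreasing $\delta_n$ only enlarges $\Theta_n$, so Theorem 2.1 or Theorem 2.2 gives $R_n\to0$. The second hypothesis gives $q>q^*$ and $s<s^*$, so $R_n\to1$.

Corollary 4.1 follows by substituting $\beta=1/2-\gamma$ and $\delta_n=\log\log n/\sqrt{2\log n}$ in Theorems 2.1–2.3, 3.1 and 3.2. $\Box$

## References

Ameur, Y., Hedenmalm, H. and Makarov, N. (2010). Berezin transform in polynomial Bergman spaces. *Comm. Pure Appl. Math.* **63**, 1533–1584.

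Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14**, 187–214.

Bartoš, F. and Schimmack, U. (2022). Z-curve 2.0: estimating replication rates and discovery rates. *Meta-Psychology* **6**.

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* **35**, 015011.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

Cai, T. T., Jin, J. and Low, M. G. (2007). Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* **35**, 2421–2449.

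Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

Chen, H., Guan, J., van Zwet, E. and Ignatiadis, N. (2025). Empirical Bayes learning from selectively reported confidence intervals. arXiv:2512.13622.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

Donoho, D. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Jager, L. R. and Leek, J. T. (2014). An estimate of the science-wise false discovery rate and application to the top medical literature. *Biostatistics* **15**, 1–12.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Statist. Soc. B* **70**, 461–493.

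Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **34**, 373–393.

Park, J.-H. et al. (2010). Estimation of effect size distribution from genome-wide association studies and implications for future discoveries. *Nature Genetics* **42**, 570–575.

Polubarinova-Kochina, P. Ya. (1962). *Theory of Ground Water Movement*. Princeton University Press.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.* **25**, 121–124.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857–883.
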